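\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}

\title{The Largest Number of Maximal Modules in a Union of $k$ Affine Modules in One Dimension Is $2^{k-\widetilde{\Theta}(\sqrt{k})}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonz\'alez, Hermo and Lin gave an algorithm that learns a finite union of affine modules $a+b\Z$ from equivalence and subset queries. Its cost is governed by the number of maximal modules contained in the union, which is at most $k$ for $k$ modules with a common element. We study the largest value $M(k)$ of this number for $k$ arbitrary modules with positive periods. We prove that, as $k$ tends to infinity,
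\[
2^{k-O(\sqrt{k}\log^2k)}\leq M(k)\leq 2^{k-\Omega(\sqrt{k})}.
\]
The corresponding maximum for prime implicants of $k$-term DNF formulas is known to be $2^k-1$. Our bounds also hold for the largest number of minimal subcovers of a covering system with $k$ congruences. Finally, $M(k)$ describes the worst case of that algorithm. It can be forced to output exactly $M(k)$ modules, and for fixed $k$ it receives $M(k)\log X+O_k(1)$ counterexamples in the worst case if these have absolute value at most $X$.
\end{abstract}

\section*{Introduction}

In Angluin's model of exact learning \cite{angluin}, a learner has to identify an unknown set by putting questions to a teacher. Suppose that the set is a union of simple pieces and that the teacher answers subset queries. A natural strategy is then to enlarge the pieces of the hypothesis for as long as they stay inside the target. The pieces grow towards maximal ones, so the strategy is efficient whenever the target has few maximal pieces.

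We consider pieces of the form $\rho(a,b)=a+b\Z$, called affine modules. Helmbold, Sloan and Warmuth~\cite{hsw} showed how to learn a single integer lattice. Abe~\cite{abe} proved that, with numbers in binary, unions of modules are as hard to learn from random examples as DNF formulas. Recently, Gonz\'alez, Hermo and Lin~\cite{ghl} carried out the strategy above in one dimension. Their algorithm learns every finite union $U$ with at most $|C(U)|(\log(2|x_\ell|)+2)$ counterexamples, where $C(U)$ is the set of maximal modules in $U$ and $x_\ell$ is the largest counterexample. They also showed that $C(U)$ is the smallest representation of $U$ if the modules have a common element, which makes the algorithm polynomial in that case. Their paper does not estimate $|C(U)|$ for other unions, and it proposes removing the intersection hypothesis as the next problem.

The closest earlier results on this quantity concern the Boolean cube, whose maximal pieces are prime implicants. Chandra and Markowsky~\cite{cm} bounded their number by $2^k$ for a DNF formula with $k$ terms. The exact maximum is $2^k-1$, see \cite{ms}, and Sloan, Sz\"or\'enyi and Tur\'an~\cite{sst} classified the formulas that attain it. These formulas transfer poorly to the integers. The usual encoding, which goes back to Stockmeyer and Meyer~\cite{sm}, represents a variable by a residue modulo a prime $p$ and needs $p-2$ modules for the unused residues. Thus $n$ variables cost $\Theta(n^2\log n)$ modules, and the extremal formulas yield only a lower bound of $2^{\Omega(\sqrt{k/\log k})}$. The question is also related to covering systems, that is, finite families of modules whose union is $\Z$. Balister, Bollob\'as, Morris, Sahasrabudhe and Tiba~\cite{bbmst} counted all minimal covering systems of a given size. Here we need to know how many minimal covering systems one family can contain.

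Let $M(k)$ be the largest value of $|C(U)|$ for a union $U$ of $k$ modules with positive periods. Let $N(k)$ be the largest number of subfamilies of a family of $k$ such modules that cover $\Z$ minimally. We prove that, as $k$ tends to infinity,
\begin{equation}\label{eq:main}
2^{k-O(\sqrt{k}\log^2k)}\leq N(k)\leq M(k)\leq 2^{k-\Omega(\sqrt{k})}.
\end{equation}
So the growth rate is $2$, as in the Boolean cube, but the integers lose a factor $2^{k^{1/2+o(1)}}$. We know of no earlier bounds on $M(k)$ beyond those that carry over from the Boolean case.

We then show that the analysis in \cite{ghl} cannot be improved. For suitable targets with $M(k)$ maximal modules, a teacher can make the algorithm construct every one of them and spend $\log|x_\ell|-O_k(1)$ counterexamples on each. The lower bound in (\ref{eq:main}) is already reached by targets and counterexamples of $O(k\log k)$ bits. These statements are about the algorithm of \cite{ghl}. We do not claim a lower bound for all learners.

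\medskip

\textbf{Paper organization.} Section~\ref{sec:prelim} recalls the algorithm and identifies maximal modules with certain sets of indices. Section~\ref{sec:upper} proves the upper bound in (\ref{eq:main}), and Section~\ref{sec:lower} gives the construction for the lower bound. Section~\ref{sec:algorithm} determines the worst case of the algorithm. We close with two open questions.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base two, and $[k]=\{1,\ldots,k\}$. We write $\pi(t)$ for the number of primes up to $t$. We use Chebyshev's estimate $\pi(t)=\Theta(t/\log t)$, by which the $n$th prime is $O(n\log n)$. We also use the following case of Hoeffding's inequality: at most a fraction $e^{-n/8}$ of the subsets of an $n$-element set have at most $n/4$ elements.

\subsection{Affine modules}

A \emph{module} is a set $\rho(a,b)=a+b\Z$ with \emph{period} $b\geq1$. The singletons $\rho(a,0)$ will appear only in hypotheses of the learner. If $\rho(a',b')\subseteq\rho(a,b)$ then $b\mid b'$, so a module is contained in only finitely many others. A module contained in a set $U$ is \emph{maximal} if no larger module is contained in $U$, and $C(U)$ is the set of these modules. Every module contained in $U$ lies in a maximal one.

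For a prime $p$, a \emph{$p$-ball} is a module with period $p^e$ for some $e\geq0$. It is the disjoint union of $p$ balls of period $p^{e+1}$, its \emph{children}. Two $p$-balls are either disjoint or nested. For $\rho=\rho(a,b)$ we put $\rho[p]=\rho(a,p^e)$, where $p^e$ is the largest power of $p$ dividing $b$. Then $\rho=\bigcap_p\rho[p]$.

Whether $x\in\rho[p]$ depends only on the residue of $x$ modulo a power of $p$. By the Chinese remainder theorem, such residues can be prescribed independently for finitely many primes. To \emph{change $x$ at $p$} is to modify this residue while keeping those for all other primes involved in the argument.

\subsection{Learning framework}\label{sec:framework}

The target is a finite union $U$ of modules. The \emph{size} of a representation is the total binary length of its representatives and periods. An equivalence query proposes a hypothesis and receives either a confirmation or a \emph{counterexample}, which is a point, chosen by the teacher, where the hypothesis and $U$ differ. A subset query asks whether a module is contained in $U$.

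We call the following procedure from \cite{ghl} the \emph{refinement algorithm}. It keeps a set $H$ of pairs, initially empty, and proposes the union of the sets $\rho(a,b)$ with $(a,b)\in H$. On a counterexample $x$, it asks for each $(a,b)\in H$ whether $\rho(a,\gcd(b,x-a))\subseteq U$, and if so it replaces $b$ by this greatest common divisor. If no pair is replaced, it adds $(x,0)$ to $H$.

\begin{theorem}[{\cite[Corollary~2.9 and Theorem~2.10]{ghl}}]\label{thm:ghl}
For every finite union $U$ of modules, the refinement algorithm never holds more than $|C(U)|$ pairs. It learns $U$ with at most $|C(U)|(\log(2|x_\ell|)+2)$ counterexamples, where $x_\ell$ is the counterexample of largest absolute value.
\end{theorem}

\subsection{Supports of maximal modules}

Fix a family $\cR=(\rho_1,\ldots,\rho_k)$ of modules, with repetitions allowed, and let $h$ be the least common multiple of its periods. A set $S\subseteq[k]$ \emph{covers} a module $\sigma$ if $\sigma\subseteq\bigcup_{i\in S}\rho_i$. It is a \emph{minimal cover} of $\sigma$ if, in addition, no proper subset covers $\sigma$. In that case every $i\in S$ has a \emph{private point}, an element of $\sigma\cap\rho_i$ that lies in no $\rho_j$ with $j\in S\setminus\{i\}$. A \emph{support} is a minimal cover of some module.

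A non-empty set $S$ \emph{splits} a prime $p$ if two of the balls $\rho_i[p]$ with $i\in S$ are disjoint. Let $T_p(S)$ be the smallest $p$-ball that contains all inclusion-minimal members of $\{\rho_i[p]\mid i\in S\}$, and put
\[
\sigma_S=\bigcap_pT_p(S).
\]
This is a module whose period divides $h$.

A minimal cover that splits a prime has to use all children of a ball.

\begin{lemma}\label{lem:local}
Let $S$ be a minimal cover of $\sigma$ and let $p$ be a prime.
\begin{enumerate}
\item[(a)] If $S$ does not split $p$, then $\sigma[p]\subseteq T_p(S)\subseteq\rho_i[p]$ for all $i\in S$.
\item[(b)] If $S$ splits $p$, then $\sigma[p]=T_p(S)$, and each child of this ball contains $\rho_i[p]$ for some $i\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\in S$ the module $\rho_i$ meets $\sigma$, so $\rho_i[p]$ and $\sigma[p]$ are nested. If $\sigma[p]\subseteq\rho_i[p]$ for all $i\in S$, then these balls form a chain with smallest member $T_p(S)$. Hence $p$ is not split and (a) holds.

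Otherwise, take $i\in S$ with $\rho_i[p]\subsetneq\sigma[p]$ and a private point $x$ of $i$. Suppose that a child $D$ of $\sigma[p]$ contains no $\rho_j[p]$ with $j\in S$. Change $x$ at $p$ to obtain $x'\in D$. Then $x'\in\sigma$, so $x'\in\rho_j$ for some $j\in S$. The ball $\rho_j[p]$ meets $D$ and is not contained in it, so it contains $\sigma[p]$. It follows that $j\neq i$ and $x\in\rho_j$, which is impossible for a private point. Thus each child contains one of the balls, and $S$ splits $p$. The inclusion-minimal balls all lie in $\sigma[p]$ and occur in each of its children. Therefore $T_p(S)=\sigma[p]$.
\end{proof}

A support determines the largest module of which it is a minimal cover. This is the arithmetic version of the argument behind the Boolean bound $2^k$ in \cite{cm}.

\begin{lemma}\label{lem:support}
If $S$ is a minimal cover of $\sigma$, then $\sigma\subseteq\sigma_S$ and $S$ is a minimal cover of $\sigma_S$. In particular, every maximal module of $\bigcup_{i=1}^k\rho_i$ equals $\sigma_S$ for some support $S$.
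\end{lemma}
\begin{proof}
The inclusion follows from Lemma~\ref{lem:local}. Let $x\in\sigma_S$. By part (b), we can move $x$ to a point $x'\in\sigma$ by changing it only at primes that $S$ does not split. Choose $i\in S$ with $x'\in\rho_i$. Then $x\in\rho_i[p]$ for every split prime $p$, and part (a) gives the same for the other primes. Hence $S$ covers $\sigma_S$. No proper subset does, since it would cover $\sigma$. For the last assertion, take any minimal cover of a maximal module.
\end{proof}

Different supports may give the same module. We separate them by attaching a new prime to each module, in the way that extremal DNF formulas attach a new variable to each term \cite{sst}. Let $\lambda_1,\ldots,\lambda_k$ be distinct odd primes that do not divide $h$, and put $\lambda_S=\prod_{i\in S}\lambda_i$. We call
\[
U'=\bigcup_{i=1}^k(\rho_i\cap\lambda_i\Z)
\]
a \emph{labelled union} of $\cR$. It is again a union of $k$ modules.

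\begin{proposition}\label{pro:labels}
The map $S\mapsto\sigma'_S=\sigma_S\cap\lambda_S\Z$ is a bijection from the supports of $\cR$ to $C(U')$.
\end{proposition}
\begin{proof}
Let $\cR'$ be the family of the modules $\rho_i\cap\lambda_i\Z$. For non-empty $S$, the definition of $\sigma_S$ applied to $\cR'$ gives $\sigma'_S$. Every class modulo $h$ contains multiples of $\lambda_S$. Hence a subset of $S$ covers $\sigma'_S$ in $\cR'$ exactly when it covers $\sigma_S$ in $\cR$. By Lemma~\ref{lem:support}, the two families have the same supports, and every maximal module of $U'$ is $\sigma'_S$ for a support $S$.

Conversely, let $S$ be a support. Then $\sigma'_S\subseteq U'$, so $\sigma'_S$ lies in a maximal module $\sigma'_{S'}$, where $S'$ is a support. Comparing periods gives $S'\subseteq S$. Since $S'$ covers $\sigma'_S$, minimality gives $S'=S$, so $\sigma'_S$ is maximal. The map is injective because the period of $\sigma'_S$ determines $S$.
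\end{proof}

Lemma~\ref{lem:support} and Proposition~\ref{pro:labels} reduce our problem to counting supports.

\begin{corollary}\label{cor:supports}
$M(k)$ is the largest number of supports of a family of $k$ modules. In particular, $N(k)\leq M(k)<2^k$.
\end{corollary}

\section{Upper bound on the number of maximal modules}\label{sec:upper}

Two different constraints limit the number of supports. A support that splits a large prime $p$ has to satisfy $p$ separate minimality conditions. A support that splits only small primes is a minimal transversal of a hypergraph with few edges. The two constraints balance at $p=\sqrt{k}$.

\subsection{Minimal transversals}

A \emph{transversal} of a hypergraph is a set of vertices that meets every edge. A transversal $S$ is minimal exactly when every $i\in S$ has a \emph{private edge} $E$, with $E\cap S=\{i\}$. The next lemma combines two known tools, the coding argument of Paturi, Pudl\'ak and Zane~\cite{ppz} and the width reduction of Schuler~\cite{schuler}. We prove it in the form that we need.

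\begin{lemma}\label{lem:transversals}
Let $w\geq1$ be an integer. A hypergraph with $k$ vertices and at most $2^{w-1}$ edges has at most $3\cdot2^{k-k/(8w)}$ minimal transversals.
\end{lemma}
\begin{proof}
For a hypergraph $\cH$ with $n$ vertices let $\Phi(\cH)=\sum_S2^{|S|/w-n}$, where $S$ ranges over the minimal transversals. Call an edge \emph{long} if it has more than $w$ vertices, and put $\theta=1-2^{-w}$. We show by induction on $n+L$ that $\Phi(\cH)\leq\theta^{-L}$ if there are at most $L$ long edges.

Suppose that there is no long edge. Build a set by visiting the vertices in a uniformly random order. A vertex is \emph{forced}, and is included, if it lies in an edge whose other vertices have all been visited and rejected. Any other vertex is included with probability $1/2$. For a given order, this produces a minimal transversal $S$ with probability $2^{F-n}$, where $F$ is the number of vertices that are forced on the way to $S$. Each $i\in S$ comes last in a fixed private edge with probability at least $1/w$, so $F$ has expectation at least $|S|/w$. By convexity, $S$ is produced with probability at least $2^{|S|/w-n}$. Hence $\Phi(\cH)\leq1$.

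Now let $E$ be a long edge and let $E'\subseteq E$ have $w$ vertices. Form $\cH_1$ by replacing $E$ with $E'$, and form $\cH_2$ by deleting the vertices of $E'$ from the vertex set and from every edge. A minimal transversal of $\cH$ is a minimal transversal of $\cH_1$ if it meets $E'$, and of $\cH_2$ otherwise. Thus
\[
\Phi(\cH)\leq\Phi(\cH_1)+2^{-w}\Phi(\cH_2)\leq\theta^{1-L}+2^{-w}\theta^{-L}=\theta^{-L}.
\]

For $L=2^{w-1}$, Bernoulli's inequality gives $\theta^{-L}\leq2$. So at most $2\cdot2^{k-k/(4w)}$ minimal transversals have more than $k/4$ vertices. The number of other sets is at most $2^ke^{-k/8}\leq2^{k-k/(8w)}$.
\end{proof}

\subsection{Counting supports}

Fix a family of $k\geq2$ modules. The \emph{type} of a support $S$ consists of the set $P$ of primes that it splits, together with the balls $T_p(S)$ for $p\in P$. We first count the supports of one type.

\begin{proposition}\label{pro:type}
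There is an absolute constant $\gamma>0$ such that at most $3\cdot2^{k-\gamma\sqrt{k}}$ supports have any given type.
\end{proposition}
\begin{proof}
Let $P$ and $(T_p)_{p\in P}$ be the type of some support, and put $T=\bigcap_{p\in P}T_p$, with $T=\Z$ if $P$ is empty. Consider the hypergraph on $[k]$ with edges
\[
E_x=\{i\in[k]\mid x\in\rho_i[p]\text{ for all }p\in P\},\qquad x\in T.
\]
Let $S$ be a support of this type. For $x\in\sigma_S$ and $i\in S$, Lemma~\ref{lem:local}(a) shows that $i\in E_x$ if and only if $x\in\rho_i$. Any $x\in T$ can be moved into $\sigma_S$ by changes at primes outside $P$, which do not affect $E_x$. Since $S$ is a minimal cover of $\sigma_S\subseteq T$, it is a minimal transversal of the hypergraph.

\textbf{Case 1:} Some $p\in P$ exceeds $\sqrt{k}$. For each child $D$ of $T_p$ let $I_D=\{i\in[k]\mid\rho_i[p]\subseteq D\}$. These $p$ sets are disjoint, and they are non-empty by Lemma~\ref{lem:local}(b). Let $I_0$ be the set of remaining indices, and fix $S_0=S\cap I_0$. An edge $E_x$ can meet $I_D$ only if $x\in D$. Hence $S\cap I_D$ is a minimal transversal of
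\[
\{E_x\cap I_D\mid x\in T\cap D,\ E_x\cap S_0=\varnothing\}.
\]
Its possible values therefore form an antichain, which contains at most half of the subsets of the non-empty set $I_D$. Multiplying over the children and summing over $S_0$ gives at most $2^{k-p}\leq2^{k-\sqrt{k}}$ supports.

\textbf{Case 2:} All primes in $P$ are at most $\sqrt{k}$. For each $p$, the set $\{i\mid x\in\rho_i[p]\}$ is empty or is determined by the smallest ball $\rho_i[p]$ containing $x$. So there are at most $(k+1)^{\pi(\sqrt{k})}=2^{O(\sqrt{k})}$ distinct edges. We apply Lemma~\ref{lem:transversals} with $w=O(\sqrt{k})$.
\end{proof}

A sum over all conceivable types would be too large. However, most subsets of $[k]$ can be supports only if they behave in one prescribed way at every large prime.

\begin{theorem}\label{thm:upper}
$M(k)\leq2^{k-\Omega(\sqrt{k})}$ as $k$ tends to infinity.
\end{theorem}
\begin{proof}
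Call a $p$-ball \emph{full} if each of its children contains $\rho_i[p]$ for some $i\in[k]$. A full $p$-ball can exist only if $p\leq k$. The $p$-balls that contain some $\rho_i[p]$ form a finite tree with at most $k$ leaves, and every full ball is a branching node of it. So there are at most $k-1$ full $p$-balls. By Lemma~\ref{lem:local}(b), $T_p(S)$ is full whenever a support $S$ splits $p$.

Let $t=\lfloor\varepsilon\sqrt{k}\rfloor$ for a small constant $\varepsilon>0$. For every prime $p>t$ that has a full ball, fix an inclusion-maximal full ball $G_p$. Call a support $S$ \emph{regular} if, for all these primes, $S$ splits $p$ and $T_p(S)=G_p$.

Suppose that a support $S$ has indices $i,j$ such that $\rho_i[p]$ and $\rho_j[p]$ lie in different children of $G_p$. Then $S$ splits $p$. The full ball $T_p(S)$ meets both children, so it contains $G_p$ and hence equals $G_p$. Consequently, if $S$ is not regular, there are a prime $p>t$ and a child $D$ of $G_p$ such that $S$ omits every $i$ for which $\rho_i[p]$ lies in another child of $G_p$. There are at least $p-1\geq t$ such indices, and at most $k^2$ pairs $(p,D)$. So at most $k^22^{k-t}$ supports are not regular.

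The type of a regular support is determined by the primes up to $t$. Each of them is either not split or is assigned a full ball, so there are at most $k^{\pi(t)}$ such types. For large $k$ we have $t\geq k^{1/4}$, and then $\pi(t)\log k\leq\gamma't$ for an absolute constant $\gamma'$. Choose $\varepsilon=\gamma/(2\gamma')$. By Proposition~\ref{pro:type}, the number of supports is at most
\[
k^22^{k-t}+3\cdot2^{k-\gamma\sqrt{k}/2}.
\]
The theorem follows from Corollary~\ref{cor:supports}.
\end{proof}

\section{Unions with many maximal modules}\label{sec:lower}

We construct a family with many minimal covers of $\Z$. It has a small number of \emph{fixed} modules and many \emph{free} modules, and the latter are divided into blocks. If we select half of every block, subject to a mild condition, then the fixed and the selected modules cover $\Z$, and none of the selected modules can be removed.

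We first outline the idea, ignoring logarithmic factors. A block of $w$ modules uses $w$ primes as Boolean variables, and fixed modules simulate a circuit that counts the zeros among these variables. Many blocks can share the variables and the circuit. Selecting exactly half of each block loses about $k/w$ in the exponent. If fixed modules had to exclude the non-Boolean residues of the primes, we would lose a further $w^2$, and the best total would be $k^{2/3}$. We avoid this by letting the free modules exclude those residues. The construction has levels, and the blocks that use the primes of one level make the primes of the next level Boolean. Each level has twice as many primes as the previous one, and this allows $w$ to reach $\sqrt{k}$.

\subsection{Description of the family}

Let $J$ be a sufficiently large integer, the number of levels. Put $r=32J$, and $w_j=16J\cdot2^j$ for $0\leq j<J$. All implied constants are independent of $J$.

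\subsubsection{Sets and circuits}

Fewer than a fraction $4^{-J}$ of the binary words of length $16J$ are within distance $4J$ of a given word, since $e^{-2J}<4^{-J}$. Gilbert's greedy construction \cite{gilbert} therefore gives $4^J$ words with pairwise distances at least $4J$. We identify a word with the set of its pairs (position, bit) and number the possible pairs by $[r]$. This gives sets $B_a\subseteq[r]$, for $0\leq a<4^J$, with
\[
|B_a|=16J\qquad\text{and}\qquad|B_a\setminus B_{a'}|\geq4J\quad\text{for }a\neq a'.
\]
A subset of $B_a$ is \emph{distinctive} if it is contained in no $B_{a'}$ with $a'\neq a$. In particular, it is non-empty. A tuple $(Y_1,\ldots,Y_{2^j})$ of distinctive subsets of $B_a$ is \emph{admissible} if $\sum_l|Y_l|=w_j/2$. There are many such tuples.

\begin{lemma}\label{lem:admissible}
For $0\leq j<J$ and every $a$, there are at least $2^{w_j-J}$ admissible tuples.
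\end{lemma}
\begin{proof}
Choose one of the $2^{w_j}$ tuples of subsets of $B_a$ uniformly. Its total size is $w_j/2$ with probability $2^{-w_j}\binom{w_j}{w_j/2}\geq(2w_j)^{-1/2}\geq(16J2^J)^{-1/2}$. Some component fails to be distinctive with probability at most $2^j\cdot4^J\cdot2^{-4J}\leq2^{-J}$. The difference is at least $2^{-J}$ for $J\geq10$.
\end{proof}

For $0\leq j<J$, let $K_j$ be a Boolean circuit with $r2^j$ inputs and gates of fan-in at most two, which outputs $1$ exactly when fewer than $w_j/2$ inputs are $0$. The zeros among $n$ inputs can be counted by a balanced tree of binary adders with $\sum_{i\geq1}O(in/2^i)=O(n)$ gates, and a comparison with a constant needs $O(\log n)$ more. Thus there is an absolute integer constant $\kappa$ such that $K_j$ can be chosen with at most $\kappa r2^j$ inputs and gates in total. Put $g=2\kappa r$.

\subsubsection{Primes}

Choose a prime $z$ with $Jg\leq z\leq2Jg$. We identify $Jg$ of its residues with the pairs $(j,t)$, where $0\leq j<J$ and $t\in[g]$, and call these residues \emph{modes}.

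List the odd primes other than $z$ in increasing order. Call the first $r$ of them $v_1,\ldots,v_r$, and divide the following ones into consecutive sets $V_0,\ldots,V_J$ with $|V_j|=\kappa r2^j$. The list has $O(J2^j)$ entries up to the end of $V_{j+1}$, so these entries are $O(J^22^j)$. Hence we can fix a power of two $Q_0=\Theta(J^2)$ such that, for all $0\leq j<J$, these entries are at most
\[
Q_j=2^jQ_0.
\]
Since $J$ is large, $z$ and all $Q_j$ are at most $4^J$. For each $0\leq j<J$ we make three choices.
\begin{itemize}
\item We assign distinct primes of $V_j$ to the inputs and gates of $K_j$. The input primes are called $y_{j,l,m}$, for $l\in[2^j]$ and $m\in[r]$.
\item We name the $g2^j$ primes of $V_{j+1}$ as $p_{j,l,t}$, for $l\in[2^j]$ and $t\in[g]$.
\item For $p\in V_{j+1}$ we choose a set $A_p\subseteq\{0,\ldots,Q_j-1\}$ with $p-2$ elements and a bijection $\varphi_p\colon A_p\to\{2,\ldots,p-1\}$. We require that $A_p+Q_j\Z$ is a union of at most $2J$ modules with periods dividing $Q_j$, which we call its \emph{pieces}.
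\end{itemize}
The last requirement can be met. The modules $\rho(2^{e-1},2^e)$ with $1\leq e\leq\log Q_j$ are disjoint and consist of $Q_j/2^e$ classes modulo $Q_j$, so we can choose among them according to the binary expansion of $p-2<Q_j$.

\subsubsection{Modules}

We write $x(q)$ for the residue of $x$ modulo $q$. For pairwise coprime $q_1,\ldots,q_s$, we write $\langle q_1\mapsto e_1,\ldots,q_s\mapsto e_s\rangle$ for the module of all $x$ with $x(q_i)=e_i$ for every $i$. The first fixed modules are
\begin{itemize}
\item[(F1)] $\langle z\mapsto e\rangle$ for every residue $e$ that is not a mode, and $\langle p\mapsto e\rangle$ for $p\in\{v_1,\ldots,v_r\}\cup V_0$ and $2\leq e<p$.
\end{itemize}
The other fixed modules are, for every mode $(j,t)$, the intersections of $\langle z\mapsto(j,t)\rangle$ with each of the following:
\begin{itemize}
\item[(F2)] $\langle p\mapsto0\rangle$, for $p\in V_i$ with $i<j$;
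\item[(F3)] $\langle Q_j\mapsto a,\ v_m\mapsto0\rangle$, for $0\leq a<Q_j$ and $m\in[r]\setminus B_a$;
\item[(F4)] $\langle v_m\mapsto1,\ y_{j,l,m}\mapsto0\rangle$, for $l\in[2^j]$ and $m\in[r]$;
\item[(F5)] $\alpha\cap\langle p\mapsto e\rangle$, for $l\in[2^j]$, $p=p_{j,l,t}$, $e\in\{0,1\}$ and every piece $\alpha$ of $A_p+Q_j\Z$;
\item[(F6)] for every gate of $K_j$, each module that gives values in $\{0,1\}$ to the primes of the gate and of its predecessors in a way that contradicts the operation of the gate, and also the module that gives the value $0$ to the prime of the output gate.
\end{itemize}
The modules (F6) are the usual gate-by-gate encoding of a circuit \cite{tseitin}.

There is one \emph{block} $(j,t,a)$ for every mode $(j,t)$ and every $0\leq a<Q_j$. It consists of $w_j$ free modules, indexed by $l\in[2^j]$ and $m\in B_a$. With $p=p_{j,l,t}$, they are
\[
\mu^{j,t,a}_{l,m}=
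\begin{cases}
\langle p\mapsto\varphi_p(a),\ y_{j,l,m}\mapsto1\rangle&\text{if }a\in A_p,\\
\langle z\mapsto(j,t),\ Q_j\mapsto a,\ y_{j,l,m}\mapsto1\rangle&\text{if }a\notin A_p.
\end{cases}
\]
The modules of the first kind do not depend on the mode, so they also act in the modes of higher levels. The modules of the second kind only serve to give all blocks of a level the same size.

A \emph{selection} chooses, for every block $(j,t,a)$, an admissible tuple $(Y^{j,t,a}_l)_{l\in[2^j]}$ of subsets of $B_a$. The \emph{selected} modules are the $\mu^{j,t,a}_{l,m}$ with $m\in Y^{j,t,a}_l$.

\subsection{Correctness of the construction}

Every selection gives a covering system.

\begin{proposition}\label{pro:cover}
For every selection, the fixed and the selected modules cover $\Z$.
\end{proposition}
\begin{proof}
Suppose that $x$ lies in none of them. Call a prime $p$ \emph{Boolean} if $x(p)\in\{0,1\}$. By (F1), $x(z)$ is a mode $(j,t)$, and the primes $v_m$ and those of $V_0$ are Boolean.

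We show by induction that the primes of $V_i$ are Boolean for all $i\leq j$. Assume this for some $i<j$. By (F2), $x$ has residue $1$ modulo every prime of $V_i$. If $p=p_{i,l,t'}\in V_{i+1}$ were not Boolean, then $x(p)=\varphi_p(a')$ for some $a'\in A_p$. The set $Y^{i,t',a'}_l$ has an element $m$, and $x$ would lie in the selected module $\mu^{i,t',a'}_{l,m}$. This completes the induction.

Put $a=x(Q_j)$ and $Z_l=\{m\in[r]\mid x(y_{j,l,m})=0\}$ for $l\in[2^j]$. If $m\notin B_a$, then $x(v_m)=1$ by (F3), and so $m\notin Z_l$ by (F4). Thus $Z_l\subseteq B_a$.

We claim that $Y^{j,t,a}_l\subseteq Z_l$ for every $l$. Let $p=p_{j,l,t}$. If $a\notin A_p$, the claim holds because $x$ avoids the selected modules $\mu^{j,t,a}_{l,m}$ and the primes $y_{j,l,m}$ are Boolean. If $a\in A_p$, then $p$ is not Boolean by (F5), so $x(p)=\varphi_p(a')$ for some $a'\in A_p$. Since $x$ avoids the selected modules $\mu^{j,t,a'}_{l,m}$, we obtain
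\[
Y^{j,t,a'}_l\subseteq Z_l\subseteq B_a.
\]
The set on the left is a distinctive subset of $B_{a'}$. Hence $a'=a$, and the claim follows.

So at least $\sum_l|Y^{j,t,a}_l|=w_j/2$ inputs of $K_j$ have the value $0$. On the other hand, all primes of $V_j$ are Boolean, and by (F6) their residues describe a correct computation of $K_j$ with output $1$. This contradicts the definition of $K_j$.
\end{proof}

All selected modules are needed in this covering system.

\begin{proposition}\label{pro:private}
For every selection, each selected module contains a point that lies in no fixed module and in no other selected module.
\end{proposition}
\begin{proof}
Let $\mu^{j,t,a}_{l_0,m_0}$ be selected. By the Chinese remainder theorem there is an integer $x$ with the following residues.
\begin{itemize}
\item $x(z)=(j,t)$ and $x(Q_j)=a$.
\item $x(v_m)=0$ if $m\in B_a$, and $x(v_m)=1$ otherwise.
\item $x(y_{j,l,m})=0$ if $m\in Y^{j,t,a}_l$ and $(l,m)\neq(l_0,m_0)$, and $x(y_{j,l,m})=1$ otherwise.
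\item The prime of each gate of $K_j$ has the value that the gate computes from these inputs.
\item $x(p)=\varphi_p(a)$ for each prime $p=p_{j,l,t}$ with $l\in[2^j]$ and $a\in A_p$.
\item $x(p)=1$ for all remaining primes $p$ of $V_0\cup\cdots\cup V_J$.
\end{itemize}
The point $x$ avoids (F1) and all fixed modules of other modes. In the mode $(j,t)$ it avoids (F2), (F3) and (F5) by definition. It avoids (F4) because $x(y_{j,l,m})=0$ implies $m\in B_a$ and so $x(v_m)=0$. It avoids (F6) because the gates are evaluated correctly and exactly $w_j/2-1$ inputs are $0$.

A free module of the first kind prescribes a residue at least $2$ to a prime of $V_1\cup\cdots\cup V_J$, and this prime and residue determine its block. All such residues of $x$ belong to the block $(j,t,a)$. A free module of the second kind that contains $x$ also belongs to this block, by its conditions modulo $z$ and $Q_j$. Within the block, $x\in\mu^{j,t,a}_{l,m}$ if and only if $x(y_{j,l,m})=1$. Among the selected modules, this holds exactly for $(l,m)=(l_0,m_0)$.
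\end{proof}

It remains to count the selections and to pass to arbitrary $k$.

\begin{theorem}\label{thm:lower}
For every $k\geq2$ there is a family of $k$ modules with periods $k^{O(1)}$ that has at least $2^{k-O(\sqrt{k}\log^2k)}$ minimal covers of $\Z$.
\end{theorem}
\begin{proof}
There are $O(J^3)$ modules in (F1). In a mode $(j,t)$ there are $O(J^32^j)$ modules in (F3) and $O(J2^j)$ in each of (F2), (F4), (F5) and (F6). Since $g=\Theta(J)$, there are $O(J^42^J)$ fixed modules. The number $\beta$ of blocks and the number $f$ of free modules are
\[
\beta=\sum_{j<J}gQ_j=O(J^32^J),\qquad f=\sum_{j<J}gQ_jw_j=\Theta(J^44^J).
\]
So the family has $k_J=\Theta(J^44^J)$ modules. Each period is a product of at most four numbers not exceeding $4^J$, and is therefore $k_J^{O(1)}$.

By Proposition~\ref{pro:cover}, the fixed modules together with those of a selection contain a minimal cover of $\Z$. By Proposition~\ref{pro:private}, the free modules in this cover are precisely the selected ones. Different selections thus give different minimal covers. By Lemma~\ref{lem:admissible}, their number is at least
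\[
2^{f-J\beta}=2^{k_J-O(J^42^J)}=2^{k_J-O(\sqrt{k_J}\log^2k_J)}.
\]

Two families can be combined by applying $x\mapsto2x$ to the first and $x\mapsto2x+1$ to the second. The numbers of modules add, the numbers of minimal covers of $\Z$ multiply, and the periods double. Since $k_{J+1}/k_J$ is bounded, there are constants $\eta>0$ and $k^*$ such that every $k>k^*$ satisfies $\eta k\leq k_J<k$ for some $J$. For such $k$ we combine the family of size $k_J$ with a recursively constructed family of size $k-k_J\leq(1-\eta)k$. For $k\leq k^*$ we use $\Z,2\Z,\ldots,k\Z$, which has a minimal cover of $\Z$. The total loss in the exponent is at most
\[
k^*+\sum_{i\geq0}O\!\left(\sqrt{(1-\eta)^ik}\,\log^2k\right)=O(\sqrt{k}\log^2k).
\]
The recursion has depth $O(\log k)$, so the periods remain $k^{O(1)}$.
\end{proof}

Corollary~\ref{cor:supports}, Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower} together prove (\ref{eq:main}).

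\section{Worst case of the learning algorithm}\label{sec:algorithm}

A target with many maximal modules need not be hard for the refinement algorithm, which stops as soon as its modules cover the target. For labelled unions, however, the teacher can delay this until all maximal modules have been found.

\begin{proposition}\label{pro:teacher}
Let $U'$ be a labelled union of a family of $k$ modules, let $h'=h\lambda_1\cdots\lambda_k$, and let $n\geq0$ be an integer. There is a teacher for which the refinement algorithm receives exactly $(n+2)|C(U')|$ counterexamples, all in $[0,2^{n+1}h')$, and outputs all maximal modules of $U'$.
\end{proposition}
\begin{proof}
The teacher goes through the supports in order of non-increasing cardinality and uses one round for each. We maintain that, before the round for $S$, the hypothesis consists of the modules $\sigma'_{S'}$ of the earlier supports $S'$.

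Let $d$ be the period of $\sigma'_S$ and let $\Lambda=\prod_{i\notin S}\lambda_i$. Then $d$ and $\Lambda$ are coprime and $d\Lambda$ divides $h'$. Choose $c\in\sigma'_S$ with $0\leq c<d\Lambda$ and $c\equiv d\pmod\Lambda$. The teacher returns $c$, then the points $c+2^ed\Lambda$ for $e=n,n-1,\ldots,1$, and finally $c+d$. These $n+2$ points lie in $\sigma'_S$ and in the stated interval.

Every earlier support $S'$ has an index $i\notin S$, and $\sigma'_{S'}\subseteq\lambda_i\Z$. The points above are congruent to $d$ or $2d$ modulo $\lambda_i$. Since $\lambda_i$ is odd and does not divide $d$, none of them lies in $\sigma'_{S'}$. Nor can they cause $\sigma'_{S'}$ to be replaced, because this module is maximal.

Hence the first point is a counterexample and adds the pair $(c,0)$. Each further point lies outside the current set of this pair, so it is a counterexample too. The period of the pair becomes $2^ed\Lambda$ for $e=n,\ldots,1$, and finally $d$. Every one of these replacements is accepted, since the new module is contained in $\sigma'_S\subseteq U'$. The round therefore adds exactly $\sigma'_S$. By Proposition~\ref{pro:labels}, the hypothesis after the last round consists of all maximal modules, and its union is $U'$.
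\end{proof}

We obtain the following description of the worst case.

\begin{theorem}\label{thm:algorithm}
Consider the refinement algorithm on unions of $k\geq2$ modules.
\begin{enumerate}
\item[(a)] The largest possible number of modules in its output is exactly $M(k)$.
\item[(b)] If counterexamples have absolute value at most $X$, their largest possible number is $M(k)\log X+O_k(1)$, for fixed $k$ and $X$ tending to infinity.
\item[(c)] There are a target of size $O(k\log k)$ and a teacher with counterexamples of $O(k\log k)$ bits for which it outputs at least $2^{k-O(\sqrt{k}\log^2k)}$ modules.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds in (a) and (b) follow from Theorem~\ref{thm:ghl}. By Corollary~\ref{cor:supports} and Proposition~\ref{pro:labels}, some labelled union has $M(k)$ maximal modules. Proposition~\ref{pro:teacher} gives (a) with $n=0$, and it gives (b) with $n=\lfloor\log(X/h')\rfloor-1$.

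For (c), take the family of Theorem~\ref{thm:lower}. Its periods are $k^{O(1)}$, so $\log h=O(k\log k)$ and $h$ has $O(k\log k)$ prime factors. The labels can thus be chosen among the first $O(k\log k)$ primes. The labelled union then has size $O(k\log k)$, and $\log h'=O(k\log k)$. Every minimal cover of $\Z$ is a support, so the claim follows from Propositions~\ref{pro:labels} and~\ref{pro:teacher} with $n=0$.
\end{proof}

We can also express the number of maximal modules in terms of the binary size.

\begin{corollary}\label{cor:size}
The largest number of maximal modules of a union with a representation of size at most $s$ is $2^{\Theta(s/\log s)}$. The same holds for the largest number of modules that the refinement algorithm can output on such a union.
\end{corollary}
\begin{proof}
A list of $k$ distinct modules has size $\Omega(k\log k)$, so $k=O(s/\log s)$. The upper bounds follow from Corollary~\ref{cor:supports} and Theorem~\ref{thm:ghl}. The lower bounds follow from Theorem~\ref{thm:algorithm}(c), where all modules of the output are maximal.
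\end{proof}

In particular, the bound of Theorem~\ref{thm:ghl} is not polynomial in the smallest representation for general unions, although the sentence introducing it in \cite{ghl} could be read in that way. The efficiency theorems of \cite{ghl} assume a common element and are not affected.

\section*{Conclusions}

A union of $k$ modules with a common element has at most $k$ maximal modules. Without a common element the maximum is $2^{k-k^{1/2+o(1)}}$, and the refinement algorithm can be made to find all of them. The square root comes from the fact that a support can use a prime $p$ to distinguish cases only if it treats all $p$ cases. Our construction shows that this restriction accounts for the whole loss against the Boolean bound, up to a factor $O(\log^2k)$ in the second term of the exponent. A learner that is to do substantially better on general unions must avoid constructing most maximal modules.

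We leave open the exact order of $k-\log M(k)$, which lies between $\sqrt{k}$ and $\sqrt{k}\log^2k$. A second question is the number of maximal modules in a fixed dimension larger than one. There, two cosets of sublattices whose indices are powers of the same prime can overlap without being nested, so the proof of Lemma~\ref{lem:local} does not apply.

\end{document}
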